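# Matching the Best Low-Leverage Subdata in Logistic Regression with Arbitrary Covariates and an Unknown Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most informative subdata for a logistic regression depends on the unknown parameter. We determine when its information can nevertheless be attained. The covariates are arbitrary, the model is correctly specified, and the parameter lies in a known ball. The benchmark is an oracle that knows the parameter but must keep its leverages below a level $\tau$.

If responses may be inspected during selection, one algorithm attains efficiency $1-\varepsilon$ against all such response-dependent Poisson designs, with high probability at every parameter value. Here $1/\tau$ need only be polynomial in the dimension, $1/\varepsilon$ and logarithmic terms. If a response is revealed only after its point is selected, no guarantee at every parameter value is possible with $m\ge2$ covariates. A second algorithm still attains efficiency $1-\varepsilon$ against the oracle's ordinary subdata. For fixed $m$ and $\varepsilon$, its failure probability averaged over the ball is at most $\tau^{2/(m-1)}$ times logarithmic factors, and this exponent is optimal in the worst case. Both algorithms come with finite-sample bounds on the conditional mean squared error.

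*Keywords:* D-optimality, Information matrix, Sequential design, Subsampling

## 1. Introduction

A data set may hold far more records than can be stored, transmitted or labeled. Inference must then rest on $k$ of the $n$ records, and its precision depends heavily on which ones are chosen.

One family of methods samples at random. For logistic regression it includes OSMAC [2] and local case-control sampling [3]. Both use the responses together with a pilot estimate. Wang and Kim [4] showed that such subsamples are best analyzed, within a large class of estimators, by conditional likelihood.

A second family optimizes the information matrix, following the IBOSS method for linear models [5]. Cheng, Wang and Yang [1] adapted IBOSS to logistic regression. They keep points whose estimated log odds are near the D-optimal values, and among these they take the extreme ones. For two normal covariates they argued that one eigenvalue of the information matrix diverges with $n$. They asked for a general algorithm that selects informative subdata from an arbitrary data set.

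Later work treats other nonlinear models [6] and streaming data [7]. Yang et al. [8] compute nearly optimal subdata for arbitrary covariates when the information of each point is known. In logistic regression it is not known, and the usual remedy is to plug in a pilot estimate. However, the error of the pilot is multiplied by the size of the covariate vector, so it is largest at the points one most wants to select.

The same difficulty appears in active learning. The two-stage guarantees in [9, 10] use conditions under which a random pilot is accurate enough. Zhou, Price and Nguyen [11] allow arbitrary covariates and bound the prediction error, using a number of labels polynomial in the optimal number and repeated queries at the same point. To our knowledge, no earlier result gives efficiency near one, relative to an oracle that knows the parameter, without conditions on the covariates.

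This paper answers the question of [1] for a correctly specified model, a parameter in a known ball, and oracles with leverages at most $\tau$. Its contributions are the following.

(i) When responses may be inspected, efficiency $1-\varepsilon$ is attainable for all covariates and at every parameter value, once $1/\tau$ exceeds an explicit polynomial in the dimension, $1/\varepsilon$ and a logarithm. The oracle may itself use the responses.

(ii) When only the responses of selected points are seen, as in [1], efficiency $1-\varepsilon$ against ordinary subdata is attainable for all covariates. The failure probability, averaged over the parameter, is at most of order $\tau^{2/(m-1)}$ up to logarithms.

(iii) No rule of the second kind improves this exponent uniformly over covariates and balls.

Section 2 fixes the notation and shows a limitation of pilot-based rules. Section 3 presents the algorithms and the main theorems. Section 4 applies them to normal and $t$ covariates, where the leverage restriction can be dropped. Section 5 discusses what remains open. Proofs are in the supplemental material.

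## 2. Notations and Existing Methods

Let $X_i=(1,Z_i^T)^T\in\mathbb R^d$, $i=1,\dots,n$, be fixed vectors, where $d=m+1$ and $m\ge2$. The responses are independent, with
$$
\mathrm P_\beta(Y_i=1)=\sigma(c_i),\qquad c_i=X_i^T\beta,\qquad \sigma(c)=\frac{e^c}{1+e^c}. \tag{2.1}
$$
Write $\Psi(c)=\sigma(c)\sigma(-c)$ and $R=\max_i\|X_i\|$. The parameter lies in a known ball $\Theta$ of radius $B$. We write $\bar{\mathrm P}$ for $\mathrm P_\beta$ averaged over the uniform distribution on $\Theta$, and $\preceq$ for the Loewner ordering. Unless stated otherwise, $C$ denotes a positive constant that depends only on $m$ and may change from line to line.

An *ordinary subdata* is a set $S$ of at most $k$ indices. Its information matrix is
$$I_\beta(S)=\sum_{i\in S}\Psi(c_i)X_iX_i^T .$$

More generally, a *design* $\pi$ keeps each point independently with probability $\pi_i(Y_i)$. Put $u_i=\pi_i(1)\sigma(c_i)$ and $v_i=\pi_i(0)\sigma(-c_i)$. We require the expected size $\sum_i(u_i+v_i)$ to be at most $k$. A kept response follows (2.1) with the known offset $\log\{\pi_i(1)/\pi_i(0)\}$. The expected information of the kept points is therefore
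$$
I_\beta(\pi)=\sum_{i=1}^n h(u_i,v_i)X_iX_i^T,\qquad h(u,v)=\frac{uv}{u+v},\quad h(0,0)=0. \tag{2.2}
$$
Designs include ordinary subdata, local case-control sampling, and the Poisson versions of uniform sampling and OSMAC. In the asymptotic setting of [4, Theorem 2], the inverse of this information is the smallest covariance among conditionally unbiased estimating equations, including inverse probability weighting.

A *criterion* $\Phi$ is a continuous function on positive semidefinite matrices that is nondecreasing, positively homogeneous of degree one, and positive on nonsingular matrices. Examples are the D-criterion $|M|^{1/d}$, the A-criterion $1/\mathrm{tr}(M^{-1})$, and the smallest eigenvalue.

A design, or an ordinary subdata, is *$\tau$-regular* if its information matrix $I$ is nonsingular and
$$
X_i^TI^{-1}X_i\le\tau\quad\text{whenever } h(u_i,v_i)>0. \tag{2.3}
$$
We call the left side the leverage. It is the nominal variance of the fitted log odds, and its smallness is the usual condition for treating $I^{-1}$ as a covariance matrix. Since $h(u,v)\le(u+v)/4$, regularity forces $\tau\ge4d/k$. Balanced designs with moderate log odds have $\tau$ of order $1/k$.

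### 2.1. Pilot-based approaches and their limitations

Call a selection rule *blind* if it knows all covariates but sees $Y_i$ only after selecting point $i$. It may be sequential and randomized, and it selects a set $\hat S$ of at most $k$ points, counting any pilot. It *uses $J$ batches* if it selects in $J$ groups, with responses revealed after each group. The algorithm of [1] is blind and uses two batches.

**Theorem 2.1.** *For any covariates, any blind rule using at most $J$ batches, and any $t>0$,*
$$
\bar{\mathrm P}\{\mathrm{tr}\,I_\beta(\hat S)>t\}\le \frac{Ck^{3/2}}{B\sqrt t}\,\min\{2^k,(ek^{2d})^J\}.
$$

The bound involves neither $n$ nor the covariates. With a bounded number of batches, the information is thus bounded in $\bar{\mathrm P}$-probability by a polynomial in $k$. If $k$ is fixed, it can diverge in probability only for $\beta$ in a null set. The divergence in [1, Theorem 3.2] should therefore be read as a statement about filtering with the true $\beta$, which is how its proof proceeds.

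## 3. Selection Algorithms for Arbitrary Covariates

### 3.1. Characterization and the proposed algorithms

Condition (2.3) says that $X_iX_i^T\preceq\tau I$, and we always have $h(u_i,v_i)\le\Psi(c_i)$. Hence, for a $\tau$-regular design and any index set $E$,
$$
\sum_{i\in E}h(u_i,v_i)X_iX_i^T\preceq\tau\Big\{\sum_{i\in E}\Psi(c_i)\Big\}I_\beta(\pi). \tag{3.1}
$$
So a first stage does not have to estimate $\beta$ well. It only has to approximate the individual $c_i$ outside a set of small total weight $\sum\Psi(c_i)$.

In both algorithms, Stage 1 declares points *settled* and gives each of them a working value $\tilde c_i$, without looking at its response. Stage 2 selects a set $S_2$ of settled points. Fix $0<\varepsilon<1/2$ and put
$$\gamma=\varepsilon/8,\qquad a=\gamma/\sqrt d .$$
Stage 1 is *accurate* if $|\tilde c_i-c_i|\le a$ for every settled point.

**Algorithm 1 (responses may be inspected).** Fix $0<\delta<1$ and put
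$$
\Lambda_0=4\log\Big\{\frac{4d}{\delta}\Big(1+\frac{4B^2R^2}{a^2}\Big)\Big\},\qquad \alpha=\frac a{16d\Lambda_0},\qquad \tau_0=\frac{\varepsilon^3}{2^{16}d^3\Lambda_0^2}.
$$

*Stage 1.* Start with $\theta$ at the center of $\Theta$ and $A$ equal to $(4B^2)^{-1}$ times the identity. For $i=1,\dots,n$, compute $w=(X_i^TA^{-1}X_i)^{1/2}$ and proceed as follows.

1. If $w\le a$, settle point $i$ with $\tilde c_i=X_i^T\theta$.
2. Otherwise keep it with probability $|Y_i-\sigma(X_i^T\theta)|$. If it is kept, put $x=X_i/w$ and update
$$\theta\leftarrow\theta+\alpha(2Y_i-1)A^{-1}x,\qquad\text{then}\qquad A\leftarrow A+\tfrac12\alpha a\,xx^T .$$

*Stage 2.* A *working design* on a set $G$ consists of numbers $0\le u_i\le\sigma(\tilde c_i)$ and $0\le v_i\le\sigma(-\tilde c_i)$, $i\in G$, with total at most $(1-3\gamma)k$. Its matrix is $\sum_Gh(u_i,v_i)X_iX_i^T$.

3. Let $G$ be the set of settled points. Find a D-optimal working design on $G$, with matrix $M_D$, and delete all points with $X_i^TM_D^{-1}X_i>2d\tau_0$. Repeat until nothing is deleted. If $G$ ever fails to span $\mathbb R^d$, stop with $S_2$ empty.
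4. Average a $\Phi$-optimal and the D-optimal working design on $G$, with weights $1-\gamma$ and $\gamma$. Call the result $(u_i,v_i)$.
5. For each $i$ with $u_iv_i>0$, put $\hat\pi_i(1)=u_i/\sigma(\tilde c_i)$ and $\hat\pi_i(0)=v_i/\sigma(-\tilde c_i)$. Independently include $i$ in $S_2$ with probability $\hat\pi_i(Y_i)$, and record the offset $o_i=\log\{\hat\pi_i(1)/\hat\pi_i(0)\}$.

The acceptance rule in Step 2 is that of Fithian and Hastie [3]. The width test is familiar from selective sampling [13], the update resembles the online Newton step [14], and Step 3 resembles outlier removal [15]. Their combination works because a kept response is a noisy indicator of the sign of $X_i^T(\beta-\theta)$, whose strength does not deteriorate as $|c_i|$ grows.

**Algorithm 2 (blind).** Assume $k\ge d^2/\gamma$ and put
$$
r=1+4\log k,\qquad \eta=\frac a{r\sqrt d},\qquad H=1+d\log(1+2kBR),
$$
$$
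K=\Big\lceil\frac{4800H}{\eta^2}\Big\rceil\lceil2\log_2k\rceil,\qquad T=\Big\lfloor\frac{\gamma k}{\lfloor\log k\rfloor}\Big\rfloor,\qquad N_\lambda=\max\Big\{1,\Big\lfloor\frac{Te^{-\lambda}}{50K}\Big\rfloor\Big\}.
$$
A point is *open* if it is neither settled nor selected. Let $\mu$ be the current posterior of the parameter under the uniform prior on $\Theta$.

*Stage 1.* For each $\lambda=1,\dots,\lfloor\log k\rfloor$, repeat Steps 1–4 $T$ times.

1. Settle every open point for which $X_i^Tb$ has standard deviation at most $\eta$ under $b\sim\mu$. Let $\tilde c_i$ be its mean. If no point remains open, go to Stage 2.
2. For each open point put $\ell_i(b)=\pm X_i^Tb$, with the sign chosen so that the median under $\mu$ is nonnegative.
3. Choose a nonempty set $Q$ of at most $N_\lambda$ open points to minimize the $\mu$-probability of
$$\mathcal M(Q)=\Big\{b:\ \min_{i\text{ open}}\ell_i(b)\le\lambda,\ \ \min_{i\in Q}\ell_i(b)>\lambda+1\Big\}.$$
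4. Select a uniformly random point of $Q$, observe its response, and update $\mu$.

*Stage 2.*

5. Maximize $\Phi\{\sum w_i\Psi(\tilde c_i)X_iX_i^T\}$ over weights $w_i\in[0,1]$ on the settled points with $\sum w_i\le(1-2\gamma)k$. For the D-criterion, take the determinant on the span of these points.
6. Take a maximizer with at most $d^2$ fractional weights. Let $S_2$ be its support, and put $o_i=0$.

The maximizer in Step 6 exists. Fixing the matrix and the total weight imposes at most $d(d+1)/2+1\le d^2$ linear equations, so any vertex of the resulting polytope will do. The algorithm selects at most $\gamma k+(1-2\gamma)k+d^2\le k$ points.

### 3.2. Finite-sample properties

For either algorithm, the information in the second-stage subdata is
$$\hat I=\sum_{i\in S_2}\Psi(c_i+o_i)X_iX_i^T .$$

**Theorem 3.1.** *Let $k\ge4d/\tau_0$. For any covariates, any criterion and every $\beta\in\Theta$, the following holds with $\mathrm P_\beta$-probability at least $1-\delta$. Algorithm 1 keeps at most $k$ points in total, Stage 1 is accurate, and*
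$$\Phi(\hat I)\ge(1-\varepsilon)\,\Phi\{I_\beta(\pi)\}\quad\text{for every }\tau_0\text{-regular design }\pi .$$

The condition on $k$ costs nothing, since otherwise no $\tau_0$-regular design exists. The competitor may depend on $\beta$. There is no condition on moments, eigenvalues or class balance, and $B$ and $R$ enter only through a logarithm.

For blind selection, write
$$\Lambda=\log\{k(2+BR)\},\qquad \Delta(x)=C\Lambda^{m+1}\big(\Lambda^7x/\varepsilon^4\big)^{2/(m-1)} .$$

**Theorem 3.2.** *Let $k\ge8d^2/\varepsilon$. For any covariates, Algorithm 2 has the following properties.*

*(a) For any criterion and any $\tau>0$, with $\bar{\mathrm P}$-probability at least $1-\Delta(\tau)$, Stage 1 is accurate and*
$$\Phi(\hat I)\ge(1-\varepsilon)\,\Phi\{I_\beta(S)\}\quad\text{for every }\tau\text{-regular ordinary subdata }S .$$

*(b) For the D-criterion and any $\lambda\ge0$, with $\bar{\mathrm P}$-probability at least $1-\Delta(e^\lambda/k)$,*
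$$I_\beta(\hat S)\succeq\frac{1-\varepsilon}{d}\,I_\beta(S)$$
*for every ordinary subdata $S$, regular or not, on which $|c_i|\le\lambda$.*

The algorithm is not told $\tau$ or $\lambda$. By Markov's inequality, the failure probability at a fixed $\beta$ is at most $\sqrt\Delta$ outside a fraction $\sqrt\Delta$ of $\Theta$. The next theorem shows that exceptional parameter values are unavoidable.

**Theorem 3.3.** *For every $k$ and $\tau$ with $C/k\le\tau\le1/2$, there are covariates with $\|Z_i\|=1$ and a ball $\Theta$ of radius at most $C\tau^{-2/(m-1)}$ such that every blind rule satisfies*
$$
\bar{\mathrm P}\big\{I_\beta(\hat S)\preceq\tau I_\beta(S)\text{ for some }\tau\text{-regular ordinary subdata }S\big\}\ge C^{-1}\tau^{2/(m-1)} .
$$

On this event the efficiency is at most $\tau$ under every criterion. In the example $\Lambda=O(\log k)$, so for fixed $m$ and $\varepsilon$ the two bounds agree up to a power of $\log k$. For $\tau$ of order $1/k$, the unavoidable failure probability is $k^{-2/(m-1)}$ up to such factors. The construction is a logistic version of Dasgupta's circle example [12].

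It remains to turn information into precision. For $i\in S_2$, let $\sigma_i(t)=\sigma(t+o_i)$ when $|t-\tilde c_i|\le a$. Extend $\sigma_i$ linearly outside this interval, with a continuous derivative. Define $\hat\beta$ by
$$
\sum_{i\in S_2}\{Y_i-\sigma_i(X_i^T\hat\beta)\}X_i=0. \tag{3.2}
$$
This is the conditional likelihood equation, modified only at log odds that Stage 1 has ruled out.

**Theorem 3.4.** *For either algorithm, suppose that Stage 1 is accurate and $\hat I$ is nonsingular. Then (3.2) has a unique solution, and*
$$\mathrm E_\beta\big\{(\hat\beta-\beta)(\hat\beta-\beta)^T\mid\text{Stage 1},S_2\big\}\preceq(1+\varepsilon)\hat I^{-1}.$$

For example, take the A-criterion. On the event of Theorem 3.1, the conditional mean squared error is at most $\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{tr}\{I_\beta(\pi)^{-1}\}$ for every $\tau_0$-regular design $\pi$.

## 4. Normal and $t$ Covariates

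For the normal and $t$ families used in [1], the algorithms compete with the best of all $\binom nk$ subsets.

**Theorem 4.1.** *Fix $m\ge2$ and $\Theta$. Let the $Z_i$ be independent draws from a nondegenerate normal distribution, or from a nondegenerate multivariate $t$ distribution with $\nu>1$ degrees of freedom. Put $\rho_n^2=\log(n/k)$ in the first case and $\rho_n^2=(n/k)^{2/(\nu+1)}$ in the second. Suppose that $n/k\to\infty$ and $k\ge(\log n)^C$ for a sufficiently large $C$. Use the D-criterion with $\varepsilon=\delta=1/\log k$.*

*(a) For Algorithm 2, $\Phi\{I_\beta(\hat S)\}/\max_{|S|\le k}\Phi\{I_\beta(S)\}\to1$ in $\bar{\mathrm P}$-probability. Moreover, in $\bar{\mathrm P}$-probability, $I_\beta(\hat S)$ has $m-1$ eigenvalues of exact order $k\rho_n^2$ and two of exact order $k$.*

*(b) For Algorithm 1 and every $\beta\in\Theta$ with nonzero slope vector, $\Phi(\hat I)\ge\{1-o_P(1)\}\max_{|S|\le k}\Phi\{I_\beta(S)\}$.*

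Consider $t$ covariates with three degrees of freedom, and let $k$ be a large power of $\log n$. Then $m-1$ eigenvalues grow like $\sqrt{nk}$ under Algorithm 2. By Theorem 2.1, a blind rule with a bounded number of batches obtains only a power of $\log n$.

## 5. Discussion

Ignorance of the parameter costs almost nothing against a low-leverage oracle, whatever the covariates. If responses may be inspected, this holds at every parameter value. For blind rules it holds at most parameter values, and the worst-case size of the exception is governed by how well polytopes approximate convex sets.

The results concern the number of points kept, and no saving in running time is claimed. Stage 1 of Algorithm 1 takes $O(nd^2)$ operations, and for concave $\Phi$ its second stage solves at most $n+1$ convex programs. Algorithm 2 requires posterior integrals and a combinatorial search. The constants are conservative, and neither algorithm has been tested numerically.

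Several questions remain. The logarithmic factors are unlikely to be sharp. The ball in Theorem 3.3 grows as $\tau$ decreases, so a better exponent may be possible for a fixed ball. Finally, all the guarantees rely on model (2.1).

# Supplemental Material

## S. Theorems and Proofs

We use four elementary facts.

**(F1)** The functions $\log\sigma$ and $\log\Psi$ are 1-Lipschitz. Also $e^{-|c|}/4\le\Psi(c)\le\min\{\sigma(c),\sigma(-c)\}\le e^{-|c|}$.

**(F2)** The function $h$ is concave, nondecreasing in each argument, and homogeneous of degree one.

**(F3)** In either second stage, if $M_D$ is D-optimal and $M$ is feasible, then $M\preceq dM_D$. Indeed, by concavity some feasible matrix dominates $(1-t)M_D+tM$. Differentiating the log determinant at $t=0$ gives $\mathrm{tr}(M_D^{-1}M)\le d$ on the relevant span.

**(F4)** Let $\xi_t\in\{0,1\}$ be a finite adapted sequence, with conditional means $q_t$ given the past. For every $K>0$,
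$$\mathrm P\Big(\sum\xi_t\le K,\ \sum q_t>4K\Big)\le e^{-K}.$$
This is Markov's inequality for $\exp\{(1-e^{-1})\sum q_t-\sum\xi_t\}$, whose mean is at most one.

### S.1. Proof of Theorem 2.1

Condition on the randomization of the rule. The observed response sequence $y$ then determines $\hat S=S(y)$. Let $W=\sum_y\sup_b\mathrm P_b(y)$ be the Shtarkov sum [16]. Clearly $W\le2^k$.

For a single batch, consider the hyperplanes $\sigma(X_i^Tb)=j/k$, with $i$ in the batch and $1\le j<k$. There are fewer than $k^2$ of them, so they divide $\mathbb R^d$ into at most $k^{2d}$ closed cells. On each cell,
$$\sup_b\sigma(X_i^Tb)+\sup_b\sigma(-X_i^Tb)\le1+1/k .$$
The Shtarkov sum of the batch is thus at most $k^{2d}(1+1/k)^k\le ek^{2d}$. Summing over the batches from last to first gives $W\le(ek^{2d})^J$.

For $b$ uniform on $\Theta$, the density of $X_i^Tb$ is at most $C/(B\|X_i\|)$. By (F1), the inequality $\Psi(X_i^Tb)\|X_i\|^2>s$ implies
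$$|X_i^Tb|<2\log(\|X_i\|/\sqrt s)\le\|X_i\|/\sqrt s,$$
which has probability at most $C/(B\sqrt s)$. Take $s=t/k$. For each fixed $S$, the event $\mathrm{tr}\,I_b(S)>t$ then has prior probability at most $Ck^{3/2}/(B\sqrt t)$. Bounding $\mathrm P_b(y)$ by its supremum and summing over $y$ proves the theorem. ∎

### S.2. Proof of Theorem 3.1

Put $g=\alpha a/2$ and $K_0=d\Lambda_0/g$. The definitions give
$$g\le0.1,\qquad 2\alpha^2K_0=\tfrac14,\qquad 4K_0\tau_0=\gamma,\qquad e^{-\Lambda_0}\le\delta/(4d).$$

*Step 1: Stage 1 keeps at most $K_0$ points.* At each update $x^TA^{-1}x=1$ and $\|x\|\le R/a$. So $|A|$ is multiplied by $1+g$, and $\mathrm{tr}\,A$ grows by at most $gR^2/a^2$. After $j$ updates, put $y=jg/d$ and $D=4B^2R^2/a^2$. The arithmetic–geometric mean inequality gives $(1+g)^j\le(1+Dy)^d$. Hence
$$y/2\le\log(1+D)+\log(1+y)\le\log(1+D)+1+y/4 .$$
Thus $y\le\Lambda_0$, that is, $j\le K_0$.

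*Step 2: accuracy.* Let $V=(\beta-\theta)^TA(\beta-\theta)$. Initially $V\le1/4$. Consider an update made while $V\le1$. Write $z=x^T(\beta-\theta)$, so that $|z|\le1$, and write $s=2Y_i-1$. Expanding the square shows that the new value $V'$ satisfies
$$V'-V=-2\alpha(1+g)sz+gz^2+\alpha^2(1+g).$$

Given the past and given that the point is kept, the log odds of $s=1$ are $c_i-X_i^T\theta=wz$. Since $w>a$ and $a|z|\le1$,
$$\mathrm E(sz)=z\tanh(wz/2)\ge z\tanh(az/2)\ge0.46\,az^2 .$$
Let $\kappa=a/(16\alpha)=d\Lambda_0$. Hoeffding's lemma gives
$$
\kappa^{-1}\log\mathrm E\,e^{\kappa(V'-V)}\le\{-0.92\alpha a+2\kappa\alpha^2(1+g)^2+g\}z^2+2\alpha^2\le2\alpha^2,
$$
because the last two terms in braces are at most $0.16\alpha a$ and $0.5\alpha a$.

Let $j$ count the updates. Then $\exp\{\kappa(V-2\alpha^2j)\}$, stopped when $V$ first exceeds one, is a supermartingale. It starts at no more than $e^{\kappa/4}$. By Step 1 it exceeds $e^{3\kappa/4}$ if it is stopped. So $V\le1$ throughout, except with probability $e^{-\kappa/2}\le\delta/4$. In that case every settled point has $|c_i-\tilde c_i|\le w\sqrt V\le a$.

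*Step 3: the unsettled points.* Given the past, an unsettled point is kept with probability
$$\sigma(c_i)\sigma(-X_i^T\theta)+\sigma(-c_i)\sigma(X_i^T\theta)\ge\Psi(c_i).$$
By Step 1 and (F4), except with probability $e^{-K_0}\le\delta/4$,
$$\sum_{i\text{ unsettled}}\Psi(c_i)\le4K_0=\gamma/\tau_0. \tag{S.1}$$

From now on, condition on an accurate Stage 1 that satisfies (S.1). The responses of settled points have not been used, so they are still independent and follow (2.1).

*Step 4: every competitor survives the deletions.* Let $\pi$ be $\tau_0$-regular. Restrict its numbers $(u_i,v_i)$ to the settled points with $u_iv_i>0$, and multiply them by $e^{-a}(1-3\gamma)$. By (F1) the result is a working design. By (3.1), (S.1) and $a\le\gamma$, its matrix satisfies
$$M^\circ\succeq(1-5\gamma)I_\beta(\pi)\succeq I_\beta(\pi)/2 .$$
As long as its support lies in $G$, that set spans $\mathbb R^d$. Moreover, (F3) gives
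$$X_i^TM_D^{-1}X_i\le d\,X_i^T(M^\circ)^{-1}X_i\le2d\tau_0$$
on the support. By induction, no point of the support is ever deleted. The final $\Phi$-optimal matrix $M_\Phi$ therefore has
$$\Phi(M_\Phi)\ge(1-5\gamma)\Phi\{I_\beta(\pi)\}. \tag{S.2}$$
In particular, if the algorithm stops with $S_2$ empty because $G$ fails to span, there is no competitor, and only the size bound needs checking.

*Step 5: the realized subdata.* By (F1) and (F2), the design $\hat\pi$ satisfies
$$I_\beta(\hat\pi)\succeq e^{-a}\{(1-\gamma)M_\Phi+\gamma M_D\}. \tag{S.3}$$
We use the matrix Chernoff bound [17]. It states that if independent positive semidefinite $d\times d$ matrices have norms at most $L$ and their sum has mean equal to the identity, then the sum has an eigenvalue below $1-\gamma$ with probability at most $de^{-\gamma^2/(2L)}$.

The matrix $\hat I$ is a sum of independent terms and has mean $I_\beta(\hat\pi)$. Standardize by this mean. By (S.3), the deletion rule and $\Psi\le1/4$, each term then has norm at most $d\tau_0/\gamma$. So $\hat I\succeq(1-\gamma)I_\beta(\hat\pi)$, except with probability
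$$d\exp\{-\gamma^3/(2d\tau_0)\}=d\exp(-64d^2\Lambda_0^2)\le\delta/4 .$$
Together with (S.2) and (S.3), this gives $\Phi(\hat I)\ge(1-8\gamma)\Phi\{I_\beta(\pi)\}$ for all competitors at once.

Finally, $\mathrm E|S_2|\le e^a(1-3\gamma)k\le(1-2\gamma)k$. By Bernstein's inequality, $|S_2|\le(1-\gamma)k$ except with probability $e^{-\gamma^2k/2}\le\delta/4$. Stage 1 keeps at most $K_0=\gamma/(4\tau_0)\le\gamma k$ points. The four exceptional probabilities sum to at most $\delta$. ∎

### S.3. Proof of Theorem 3.2

We work under $\bar{\mathrm P}$. Given the observed history, $\beta$ has law $\mu$, which is log-concave. We use the following standard facts [18, Section 5].

- Linear images of log-concave laws are log-concave.
- A log-concave variable with standard deviation $s$ has density at most $1/s$. It deviates from its mean by more than $ts$ with probability at most $e^{1-t}$.
- A log-concave density on $\mathbb R^d$ with identity covariance is bounded by a constant depending only on $d$.

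Call a Stage 1 response a *surprise* if it is $0$ when $\ell_i(b)=X_i^Tb$, or $1$ when $\ell_i(b)=-X_i^Tb$. Given $\beta$, the past and the selected index, a surprise has probability $\sigma\{-\ell_i(\beta)\}$. The first lemma uses information gain as a potential, an idea taken from the analysis of query by committee [19].

**Lemma S.1.** *With probability at least $1-k^{-2}$, there are at most $K$ surprises.*

*Proof.* The log-likelihood is $kR$-Lipschitz. For any $b\in\Theta$, it is therefore within one of its value at $b$ throughout the subset $b+(\Theta-b)/(1+2kBR)$ of $\Theta$. So the density of $\mu$ relative to the prior never exceeds $e^H$. The Kullback–Leibler divergence of $\mu$ from the prior thus always lies in $[0,H]$.

Condition on the history and on the selected index $i$, and put $q(b)=\sigma\{-\ell_i(b)\}$. The expected increase of the divergence equals the mutual information between the parameter and the response. This is the $\mu$-average of the divergence of $\mathrm{Bernoulli}\{q(b)\}$ from $\mathrm{Bernoulli}(\mathrm E_\mu q)$. Divergence dominates squared Hellinger distance, so the expected increase is at least $\mathrm{Var}_\mu(\sqrt q)$.

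Let $t_0\ge0$ and $t_1$ be the median and upper quartile of $\ell_i$. The point is open, so the density of $\ell_i$ is at most $1/\eta$ and $t_1-t_0\ge\eta/4$. On $t\ge0$ the derivative of $\log\sigma(-t)$ is at most $-1/2$. Hence $q(b')\le e^{-\eta/8}q(b)$ whenever $\ell_i(b)\le t_0$ and $\ell_i(b')\ge t_1$. For independent $b,b'\sim\mu$ we obtain
$$
\mathrm{Var}_\mu(\sqrt q)=\tfrac12\mathrm E\big\{\sqrt{q(b)}-\sqrt{q(b')}\big\}^2\ge\tfrac14(1-e^{-\eta/16})^2\,\mathrm E_\mu(q;\ell_i\le t_0)\ge\frac{\eta^2}{2400}\mathrm E_\mu q .
$$
The last step uses $\mathrm E_\mu(q;\ell_i\le t_0)\ge\mathrm E_\mu q/2$ and $1-e^{-\eta/16}\ge\eta/17$.

Now $\mathrm E_\mu q$ is the conditional probability of a surprise. Summing over steps, the expected number of surprises after any stopping time, given the history up to it, is at most $2400H/\eta^2$. So each further block of $\lceil4800H/\eta^2\rceil$ surprises is completed with conditional probability at most $1/2$. Applying this $\lceil2\log_2k\rceil$ times proves the lemma. ∎

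**Lemma S.2.** *Let $F\subset\mathbb R^m$ be a closed cube of side $6r$, let $G_1,\dots,G_n$ be closed convex sets, and let $0<\zeta\le r$. There is an index set $Q$ of size at most $C(r/\zeta)^{(m-1)/2}$ such that every point of $F\cap\bigcap_{i\in Q}G_i$ is within distance $\zeta$ of a point of $P=F\cap\bigcap_{i\le n}G_i$.*

*Proof.* If $P$ is empty, Helly's theorem gives at most $m+1$ indices for which the intersection with $F$ is already empty.

Otherwise apply Dudley's theorem [20]. For a nonempty compact convex set of diameter at most $6r\sqrt m$, it gives at most $C(r/\zeta)^{(m-1)/2}$ closed halfspaces whose intersection contains the set and lies within distance $\zeta$ of it. Let $D$ be one of these halfspaces for $P$. The convex sets $F\setminus D,G_1,\dots,G_n$ have no common point. By Helly's theorem, at most $m+1$ of the $G_i$ already force a point of $F$ into $D$. Collect these indices over all $D$. ∎

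The next lemma supplies the exponent. The parameter has dimension $m+1$, but the homogeneity of the $\ell_i$ and the gap between $\lambda$ and $\lambda+1$ let us work on a few slices of dimension $m$.

**Lemma S.3.** *At every step of level $\lambda$, the chosen set satisfies*
$$\mu\{\mathcal M(Q)\}\le C\Lambda^{m+1}(\Lambda^2/N_\lambda)^{2/(m-1)} .$$

*Proof.* Make a linear change of coordinates, without translation, so that $\mu$ has identity covariance. The $\ell_i$ remain linear. Let $\bar b$ be the mean, and put $f=\min_{i\text{ open}}\ell_i$. This function is concave and positively homogeneous. The set
$$U=\{b:\|b-\bar b\|_\infty\le r,\ \|b\|_\infty\ge1/k\}$$
has $\mu(U)\ge1-dk^{-4}-Ck^{-d}$.

On $U$, the norm $\|b\|_\infty$ lies between $t_-=\max(1/k,\|\bar b\|_\infty-r)$ and $t_+=\|\bar b\|_\infty+r$. Here $t_+-t_-\le2r$ and $t_+/t_-\le1+2rk$. Put $\omega=1+1/(2\lambda)$, and consider the numbers $t_j=t_+\omega^{-j}$, $j\ge0$, that are at least $t_-$. There are at most $C\Lambda^2$ of them.

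For each $j$, each coordinate $l$ and each sign, the slice
$$\{b:\ b_l=\pm t_j,\ \|b-\bar b\|_\infty\le3r\}$$
is either empty or an $m$-dimensional cube of side $6r$. Apply Lemma S.2 on each nonempty slice, with the sets $\{\ell_i\ge\lambda+1\}$ for open $i$. Let $Q'$ be the union of the index sets obtained, adding one open point if it is empty. Then $|Q'|\le C_1\Lambda^2(r/\zeta)^{(m-1)/2}$ for a constant $C_1$ depending only on $m$.

Take $b\in U\cap\mathcal M(Q')$. Let $t_j$ be the smallest of the numbers that is at least $\|b\|_\infty$, and put $s=t_j/\|b\|_\infty\in[1,\omega)$. Since $\|sb-b\|_\infty\le2r$, the point $sb$ lies in a slice. Also $\ell_i(sb)>\lambda+1$ for all $i\in Q'$. By Lemma S.2, some $b'$ within distance $\zeta$ of $sb$ has $f(b')\ge\lambda+1$. Then $b'/s$ is within $\zeta$ of $b$, and
$$f(b'/s)\ge(\lambda+1)/\omega>\lambda .$$

Since $f(b)\le\lambda$, the point $b$ lies outside the convex set $\{f>\lambda\}\cap\{\|\cdot-\bar b\|_\infty\le2r\}$ but within $\zeta$ of it. By Steiner's formula and the monotonicity of intrinsic volumes, such points occupy volume at most $Cr^m\zeta$. The density of $\mu$ is bounded, so
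$$\mu\{\mathcal M(Q')\}\le Cr^m\zeta+Ck^{-3}.$$

Choose $\zeta=r(C_1\Lambda^2/N_\lambda)^{2/(m-1)}$, which gives $|Q'|\le N_\lambda$. If this $\zeta$ exceeds $r$, the lemma is trivial. Otherwise it follows from $r\le5\Lambda$, $N_\lambda\le k$ and the minimality of $Q$. ∎

**Lemma S.4.** *For every $\lambda\ge0$, except with probability $C\Lambda^{m+1}\{\Lambda^7e^\lambda/(\varepsilon^3k)\}^{2/(m-1)}$, the following hold at the end of Stage 1:*

*(i) Stage 1 is accurate;*

*(ii) the set $S_1$ selected in Stage 1 has $\sum_{i\in S_1}\Psi(c_i)\le4K$;*

*(iii) every open point has $|c_i|>\lambda$.*

*Proof.* The stated bound absorbs any term of order $k^{-2}$.

(i) Let $\bar b$ and $\Sigma$ be the mean and covariance of $\mu$ at a given step. Except with probability $dk^{-4}$, we have $\|\Sigma^{-1/2}(\beta-\bar b)\|_\infty\le r$. By the Cauchy–Schwarz inequality, all points settled at that step then have $|c_i-\tilde c_i|\le\eta r\sqrt d=a$. There are at most $k$ steps.

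(ii) Given $\beta$, the past and the selected index $i$, a surprise has probability at least $\Psi(c_i)$. By Lemma S.1 and (F4), (ii) fails with probability at most $k^{-2}+e^{-K}\le2k^{-2}$.

(iii) Rounding up, we may assume that $\lambda$ is a positive integer. Note that $K\le C\Lambda^4/\varepsilon^2$. If $\lambda>\log k$ or $Te^{-\lambda}<50K$, the stated bound exceeds one for a large enough $C$. Otherwise
$$\frac{\varepsilon^3ke^{-\lambda}}{C\Lambda^5}\le N_\lambda\le\frac{Te^{-\lambda}}{50K}. \tag{S.4}$$

Call a step of level $\lambda$ a *miss* if $\beta\in\mathcal M(Q)$. By Lemma S.3 and Markov's inequality, the probability of at least $T/2$ misses is at most twice the bound of that lemma. By (S.4), this is of the stated order.

Suppose that there are fewer than $T/2$ misses and that (iii) fails. The offending point was open at all $T$ steps of level $\lambda$. At each of them it had $\ell_i(\beta)\le\lambda$, whichever sign was chosen. So at every step that is not a miss, some $j\in Q$ has $\ell_j(\beta)\le\lambda+1$. Given $\beta$ and the history before the random draw, such a step produces a surprise with probability at least
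$$\sigma(-\lambda-1)/N_\lambda\ge e^{-\lambda}/(6N_\lambda).$$
These conditional probabilities sum to at least $Te^{-\lambda}/(12N_\lambda)>4K$. By Lemma S.1 and (F4), this has probability at most $2k^{-2}$. ∎

*Proof of part (a).* If $\tau<4d/k$, there is no regular subdata and only accuracy is asserted. In this case part (a) is to be read with $\tau$ replaced by $4d/k$, the smallest value that (2.3) permits; the efficiency inequality itself holds vacuously. So assume $\tau\ge4d/k$. We may also assume $4K\tau\le\gamma$, since otherwise $\Delta(\tau)\ge1$.

Apply Lemma S.4 with $e^\lambda=k\tau/\gamma$. Its failure probability is at most $\Delta(\tau)$. On its good event, let $S$ be $\tau$-regular and let $S'$ be the settled part of $S$. By (ii), (iii) and (F1),
$$\sum_{i\in S\setminus S'}\Psi(c_i)\le4K+ke^{-\lambda}\le2\gamma/\tau .$$
Thus (3.1) gives $I_\beta(S')\succeq(1-2\gamma)I_\beta(S)$.

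The weights equal to $1-2\gamma$ on $S'$ are feasible in Step 5. Replacing the optimal weights by one on their support can only increase the matrix. Passing between $c_i$ and $\tilde c_i$ twice by (F1), we get
$$\Phi(\hat I)\ge e^{-2a}(1-2\gamma)^2\,\Phi\{I_\beta(S)\}\ge(1-\varepsilon)\Phi\{I_\beta(S)\}.$$

*Proof of part (b).* On the good event of Lemma S.4, the set $S$ contains no open point. So $S\subset S_1\cup S'$, where $S'$ is its settled part. By (F1) and (F3),
$$e^{-a}(1-2\gamma)I_\beta(S')\preceq dM_D\preceq de^a\hat I .$$
Since $I_\beta(\hat S)=I_\beta(S_1)+\hat I$, the claim follows. ∎

### S.4. Proof of Theorem 3.3

The numbers $\lambda\ge0$ and $B\ge4$ are chosen below. Put $\vartheta=B^{-1/2}$, and let $\Theta$ have center $(-\lambda,0,\dots,0)^T$ and radius $B$. For the covariates, take a finite $c_0\vartheta^2$-net of the unit sphere in $\mathbb R^m$ and repeat each of its points $k$ times. Here $c_0$ is a small constant depending on $m$.

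Write $\beta=(\beta_0,\rho v^T)^T$ with $\|v\|=1$, and define
$$\mathcal E=\{B/4\le\rho\le B/2,\ \ -\lambda-1\le\beta_0+\rho\le-\lambda\}.$$
This set lies in $\Theta$ and has volume at least $B^m/C$. Hence $\bar{\mathrm P}(\mathcal E)\ge1/(CB)$. Given $\mathcal E$, the direction $v$ is uniform on the sphere.

For a unit vector $z$, put $y=\|z-v\|/\vartheta$. On $\mathcal E$, its log odds $c(z)=\beta_0+\rho-\rho\vartheta^2y^2/2$ satisfy
$$-\lambda-1-y^2/4\le c(z)\le-\lambda-y^2/8. \tag{S.5}$$
Let $z_\perp\in\mathbb R^{m-1}$ hold the coordinates of $z$ orthogonal to $v$, and put
$$\varphi(z)=\big(1,\ z_\perp/\vartheta,\ (1-v^Tz)/\vartheta^2\big).$$
This is an invertible linear image of $(1,z)$, and $1\le\|\varphi(z)\|\le1+y^2/2$.

*The oracle.* Consider the $d$ unit vectors with $v^Tz>0$ whose $z_\perp$ equals $0,\vartheta e_1,\dots,\vartheta e_{m-1}$ or $-\vartheta e_1$. Their images under $\varphi$ are $(1,0,0)$, $(1,e_j,s)$ and $(1,-e_1,s)$, for a common $s\in[1/2,1]$. These form a basis whose smallest singular value is bounded below uniformly in $s$. For small $c_0$, the nearest net points have the same property and satisfy $y\le2$.

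Let $S$ contain $\lfloor k/d\rfloor$ copies of each of these net points. By (S.5) and (F1), the smallest eigenvalue of $\sum_S\Psi(c_i)\varphi(Z_i)\varphi(Z_i)^T$ is at least $c_1ke^{-\lambda}$, where $c_1>0$ depends only on $m$. Define $\lambda$ by $e^\lambda=c_1k\tau/9$. It is nonnegative because $\tau\ge C/k$. Every data point then satisfies
$$X_i^TI_\beta(S)^{-1}X_i\le\tau\|\varphi(Z_i)\|^2/9. \tag{S.6}$$
Since $\|\varphi\|\le3$ on $S$, this subdata is $\tau$-regular.

*The blind rule.* Fix its randomization. Let $S_0$ be the set it selects if every response it sees is zero. This set does not depend on $\beta$. Put
$$D=\sum_{i\in S_0}e^{c_i}\|\varphi(Z_i)\|^2 .$$
For fixed $z$ and uniform $v$, we have $\mathrm P(y\le t)\le C(t\vartheta)^{m-1}$. So (S.5) gives
$$\mathrm E(D\mid\mathcal E)\le ke^{-\lambda}\,\mathrm E\{e^{-y^2/8}(1+y^2/2)^2\}\le C_2\vartheta^{m-1}/\tau,$$
where $C_2$ depends only on $m$. Take $B=(4C_2/\tau)^{2/(m-1)}$, enlarging $C_2$ if needed so that $B\ge4$. Then $\mathrm E(D\mid\mathcal E)\le1/4$.

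Given $\mathcal E$, the probability that some response in $S_0$ equals one is at most $1/4$. The probability that $D>1$ is also at most $1/4$. So with conditional probability at least $1/2$ we have $\hat S=S_0$ and, by (S.6),
$$\mathrm{tr}\{I_\beta(S)^{-1}I_\beta(\hat S)\}\le\tau D\le\tau .$$
This implies $I_\beta(\hat S)\preceq\tau I_\beta(S)$. Multiplying by $\bar{\mathrm P}(\mathcal E)$ completes the proof. ∎

### S.5. Proof of Theorem 3.4

Given Stage 1 and $S_2$, the responses in $S_2$ are independent with means $\sigma(c_i+o_i)$. By accuracy, these means equal $\sigma_i(c_i)$. Hence
$$U=\sum_{i\in S_2}\{Y_i-\sigma_i(c_i)\}X_i$$
has mean zero and covariance $\hat I$.

By (F1), $\sigma_i'(t)/\Psi(c_i+o_i)\in[e^{-2a},e^{2a}]$ for all real $t$. So (3.2) is the stationarity equation of a strongly convex function, and it has a unique solution. The mean value theorem gives $U=M(\hat\beta-\beta)$ for a random symmetric matrix $M$ with $e^{-2a}\hat I\preceq M\preceq e^{2a}\hat I$. For any vector $x$, it follows that
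$$
|x^T(\hat\beta-\beta)-x^T\hat I^{-1}U|\le(e^{2a}-1)\,\|\hat I^{-1/2}x\|\,\|\hat I^{-1/2}U\| .
$$
We have $\mathrm E\|\hat I^{-1/2}U\|^2=d$ and $(e^{2a}-1)\sqrt d\le0.3\varepsilon$. Minkowski's inequality therefore gives
$$\mathrm E\{x^T(\hat\beta-\beta)\}^2\le(1+0.3\varepsilon)^2x^T\hat I^{-1}x\le(1+\varepsilon)x^T\hat I^{-1}x .\qquad∎$$

### S.6. Proof of Theorem 4.1

Fix $\beta$ with a nonzero slope vector. Until the last step, constants may also depend on $\beta$ and on the covariate distribution.

Standardize $Z_i$, and let $W_i\in\mathbb R^{m-1}$ be its component orthogonal to the standardized slope. Then $(1,c_i,W_i)$ is a fixed invertible linear image of $X_i$. In the normal case, $W_i$ is standard normal and independent of the normal variable $c_i$. In the $t$ case, the density of $(c_i,W_i)$ is within constant factors of $(1+c^2+\|w\|^2)^{-(\nu+m)/2}$. Put
$$\xi_i=(1,c_i,W_i/\rho_n),\qquad J(S)=\sum_{i\in S}\Psi(c_i)\xi_i\xi_i^T .$$

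*A lower bound.* Take small fixed neighborhoods of the $d$ linearly independent vectors $(1,0,0)$, $(1,1,0)$ and $(1,0,e_j)$. The probability that $\xi_i$ falls in any given one is at least $e^{-\rho_n^2}/C$ in the normal case and $\rho_n^{-\nu-1}/C$ in the $t$ case. Both equal $k/(Cn)$. Choose the same small multiple of $k$ points from each neighborhood. With probability tending to one, this gives an ordinary subdata with $|J(S)|\ge k^d/C$.

*An upper bound.* For $s\ge2$, put
$$D(s)=\sum_{i=1}^n\Psi(c_i)\,\|W_i/\rho_n\|^2\,1\{\|W_i\|>s\rho_n\}.$$
In the normal case, for large $n$,
$$\mathrm ED(s)\le Cne^{-s^2\rho_n^2/3}\le Cke^{1-s^2/3}.$$
In the $t$ case, $\int\Psi=1$ gives
$$\mathrm ED(s)\le Cn\rho_n^{-2}(s\rho_n)^{1-\nu}=Cks^{1-\nu}.$$
Since $(1+c^2)\Psi(c)$ is bounded, $\max_{|S|\le k}\mathrm{tr}\,J(S)\le Ck+D(2)=O_P(k)$.

The two bounds show that all eigenvalues of $J(S)$ are of exact order $k$ in probability whenever the D-efficiency of $S$ is bounded away from zero. This applies to a D-optimal subdata $S^*$.

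*Regularity.* Delete from $S^*$ the points with $\max(|c_i|,\|W_i/\rho_n\|)>k^{1/4}$. They contribute at most
$$3k\sup_{|c|>k^{1/4}}c^2\Psi(c)+3D(k^{1/4})=o_P(k)$$
to the trace. The remaining set $S'$ therefore has $J(S')\succeq\{1-o_P(1)\}J(S^*)$. On $S'$ we have $\|\xi_i\|^2\le3\sqrt k$, so the leverages are $O_P(k^{-1/2})$. Thus $S'$ is $k^{-1/3}$-regular with probability tending to one, and its efficiency tends to one. These statements hold for almost every $\beta$, so by dominated convergence they also hold under $\bar{\mathrm P}$.

*Conclusion.* With probability tending to one, $R\le n^2$. Then $\Lambda$ and $\Lambda_0$ are $O(\log n)$. If $k\ge(\log n)^C$ with $C$ large in terms of $m$, it follows that $\Delta(k^{-1/3})\to0$ and that $k^{-1/3}\le\tau_0$ for large $n$. Applying Theorems 3.2(a) and 3.1 conditionally on the covariates gives the two efficiency statements.

For Algorithm 2, all eigenvalues of $J(\hat S)$ are then of exact order $k$. Undoing the scaling by $\rho_n$ in $m-1$ coordinates, and then the fixed linear map, gives the stated orders for $I_\beta(\hat S)$. ∎
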